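# A Sharp Threshold for Nested Sampling in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested sampling estimates a marginal likelihood by assuming that each iteration shrinks the prior volume by an independent $\operatorname{Beta}(N,1)$ factor, where $N$ is the number of live points. This is exact for independent constrained draws, but many implementations use a short Markov chain started at a surviving point. Chopin and Robert (2010) left open whether that substitution introduces a curse of dimensionality. We answer the question for random-walk Metropolis with a uniform prior and spherical likelihood contours in dimension $d$. With $m$ steps of relative size $s/d$ per iteration, there is a sharp threshold at $ms^2=2$. Above it, polynomially many live points give vanishing relative error, although the chain is far from mixing. Below it, exponentially many are necessary. For large but subexponential $N$, the algorithm then computes, to exponential order, the $L^v$ norm of the likelihood for an explicit $v<1$ instead of its $L^1$ norm.

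## 1 Introduction

Nested sampling (Skilling, 2006) is a widely used method for computing the evidence $Z=\int L\,d\pi$ of a Bayesian model and the partition function of an energy-based model (Murray et al., 2006). It maintains $N$ live points, initially drawn from the prior $\pi$. Iteration $k$ removes the point $z_k$ of lowest likelihood and replaces it by a point of at least that likelihood. The estimate is

$$
\widehat Z=\sum_k\big(e^{-(k-1)/N}-e^{-k/N}\big)L(z_k).
$$

The weights come from an exact law. If replacements are independent draws from the constrained prior, successive ratios of the volumes $\pi(L\ge L(z_k))$ are independent $\operatorname{Beta}(N,1)$ variables. The log-volume therefore decreases by one unit per $N$ iterations on average, whatever the model.

Exact constrained draws are rarely available. Skilling's proposal is to copy a survivor and move it by $m$ Markov chain steps. Chopin and Robert (2010, Section 4.2) showed that the exact algorithm has polynomial cost in the dimension on a spherical Gaussian model, and left open whether Markov chain moves add a curse of dimensionality. In their experiments with a Gibbs sampler, one sweep produced a bias that grew quickly with the dimension. Three sweeps largely removed it, whereas more live points did not. This raises a basic question: can a moderate increase in $N$ compensate for a short chain?

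We study this question for random-walk Metropolis on spherical contours. The proposal has standard deviation $s/d$ times the current radius in each coordinate, which keeps the acceptance rate of order one. The answer depends only on

$$
a=\frac{ms^2}{2},\qquad v(a)=\min_{\theta\ge1}\frac{e^{a\theta(\theta-1)}}{\theta}.
\tag{1}
$$

Here $v(a)=1$ if $a\ge1$, and $v(a)<1$ otherwise. For example, take $s=1$. Three steps per iteration give a consistent estimate with polynomially many live points. With one step, the log-volume decreases at about $0.935$ times the assumed rate for every large subexponential $N$, and the evidence is underestimated by a factor exponential in $d$.

The paper makes three contributions. First, we prove that the log-volume moves at speed $v(a)$ in a class of particle systems that allows small, history-dependent perturbations of the moves (Theorem 3). Second, we deduce the exact leading-order error of $\log\widehat Z$ when $N\to\infty$ and $\log N=o(d)$ (Theorem 10). Third, we prove that $N=\operatorname{poly}(d)$ gives $\widehat Z/Z\to1$ whenever $a>1$ (Theorem 11). Together these results locate the transition from exponential to polynomial cost (Corollary 12).

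### 1.1 Related work

**Convergence of nested sampling.** Chopin and Robert (2010) prove a central limit theorem under exact constrained sampling. Guyader et al. (2011) analyze the corresponding idealized rare-event algorithm. Salomone et al. (2018) obtain consistency with Markov moves for sequential Monte Carlo variants. Cérou and Guyader (2016) and Cérou et al. (2019) prove central limit theorems for adaptive splitting. These limit theorems fix the problem and let $N\to\infty$, so they do not determine how $N$ must grow with $d$ when Markov moves are used.

**The length of the chain.** Buchner (2023) surveys constrained samplers and their diagnostics. Buchner (2026) discusses the empirical observation that, for a given proposal, convergence is governed by the product of the number of live points and the number of steps. Our results show that this exchange fails across the threshold $a=1$. They also show that independence of the live points is unnecessary above it: each new point lies within $O(d^{-1/2})$ contour radii of its parent.

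**Branching with selection.** Populations that reproduce and lose their leftmost member were studied by Brunet and Derrida (1997), Bérard and Gouéré (2010), and Durrett and Remenik (2011). The last paper is the closest to ours. It treats independent displacements, derives a fluid limit, and identifies the limiting speed with that of a branching random walk. We borrow the fluid-limit viewpoint and the standard tilting argument for a lower bound on the speed. Metropolis rejections make our displacements depend on the leftmost particle and break the usual monotone couplings. Their net effect is the constraint $\theta\ge1$ in (1). The two regimes correspond to pulled and pushed fronts in the terminology reviewed by van Saarloos (2003).

## 2 Background

We first specify the model and express the algorithm on the log-volume scale. Throughout, the integer $m\ge1$ and the step size $s>0$ are fixed.

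### 2.1 Nested sampling

Let $\pi$ be uniform on the unit ball of $\mathbb R^d$. The *level* of a point is $T(z)=-d\log|z|$. The ball of radius $|z|$ has prior mass $e^{-T(z)}$, so $T$ is standard exponential under $\pi$. The likelihood is

$$
L(z)=\exp\{d\,\psi(T(z)/d)\},
$$

where $\psi:[0,\infty)\to\mathbb R$ is fixed, continuous, bounded and strictly increasing. This includes isotropic Gaussian likelihoods.

The algorithm starts from $N\ge2$ independent prior draws. Iteration $k$ proceeds as follows.

1. Remove a live point $z_k$ of largest norm, breaking ties by any fixed rule. Put $\tau_k=T(z_k)$.
2. Choose one of the $N-1$ survivors uniformly and copy it.
3. Apply $m$ Metropolis steps to the copy. From $z$, propose $z'=z+(s|z_k|/d)G$ with $G\sim\mathcal N(0,I_d)$, and accept if $|z'|\le|z_k|$.
4. Add the final state to the live points.

We measure time in units of $N$ iterations and write $\tau(t)=\tau_{\lfloor Nt\rfloor+1}$ for the lowest live level at time $t$. We call it the *barrier*. Fix an integer $H\ge\sup\psi-\psi(0)+1$ and stop after $n=HdN$ iterations. Then

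$$
\widehat Z=\int_0^{Hd}e^{d\psi(\tau(t)/d)-t}\,dt,
\qquad
Z=\int_0^\infty e^{d\psi(t/d)-t}\,dt.
\tag{2}
$$

Since $Z\ge e^{d\psi(0)}$, running longer would change $\widehat Z$ by at most $e^{-d}Z$.

**Proposition 1 (Beta Shrinkage; Skilling, 2006).** *If steps 2 and 3 are replaced by an independent uniform draw from the ball of radius $|z_k|$, then the ratios $e^{-(\tau_k-\tau_{k-1})}$, with $\tau_0=0$, are independent $\operatorname{Beta}(N,1)$ variables.*

In this reference case the barrier moves at speed one. By (2), the estimator relies on that speed.

### 2.2 Metropolis Moves on the Level Scale

Suppose the barrier is $b$ and the current point $z$ has level $x\ge b$. Put $g=\langle G,z\rangle/|z|$ and $\sigma=se^{(x-b)/d}$. The proposed change of level is

$$
T(z')-T(z)=-\frac d2\log\Big(1+\frac{2\sigma g}{d}+\frac{\sigma^2|G|^2}{d^2}\Big).
\tag{3}
$$

When $x-b=o(d)$, this is close to $\xi=-sg-s^2/2\sim\mathcal N(-s^2/2,s^2)$. The same law appears in the optimal scaling of Metropolis algorithms (Roberts et al., 1997).

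Let $f$ be the density of $\xi$. The limiting one-step kernel is

$$
P_b(x,dy)=f(y-x)\mathbf 1\{y\ge b\}\,dy+\mathbb P(x+\xi<b)\,\delta_x(dy),\qquad x\ge b.
$$

Set $P_b(x,\cdot)=0$ for $x<b$, and define

$$
K_b=P_b^m,\qquad
\Lambda(\theta)=(\mathbb Ee^{\theta\xi})^m=e^{a\theta(\theta-1)},\qquad
\gamma_\theta(dx)=e^{-\theta x}dx.
$$

The identity $f(-w)=e^wf(w)$ makes $P_b$ reversible with respect to $\gamma_1$ on $[b,\infty)$.

The function $\log(\Lambda(\theta)/\theta)$ is strictly convex on $(0,\infty)$, with minimizer

$$
\theta_*=\frac{1+\sqrt{1+8/a}}4 .
$$

Thus $v(a)=\Lambda(\theta_*)/\theta_*<1$ for $a<1$, and $v(a)=1$ for $a\ge1$. We abbreviate $v=v(a)$.

## 3 A Front-Propagation Framework for Nested Sampling

The increments (3) are only approximately Gaussian. The following definition absorbs the difference.

**Definition 2 (Level System).** Let $0\le\varepsilon\le1/2$. An *$\varepsilon$-system* consists of $N$ live real levels. Iteration $k$ removes a lowest level $\tau_k$, copies a uniformly chosen survivor, and applies $m$ proposals to the copy. For each proposal, a variable $\xi\sim\mathcal N(-s^2/2,s^2)$ is drawn independently of the past. The proposed increment $\tilde\xi$ may depend on $\xi$, the past and further randomness, subject to

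$$
|\tilde\xi-\xi|\le\varepsilon(1+|\xi|).
$$

A proposal is accepted exactly when it lands in $[\tau_k,\infty)$. The resulting level $Y_k$ becomes live.

We write $\mathcal F_k$ for the history through iteration $k$, and use $\tau(t)$ as before. The class of $\varepsilon$-systems is closed under translation and under restarting conditionally on $\mathcal F_k$.

### 3.1 The Speed of the Barrier

**Theorem 3 (Barrier Speed).** *For every $\eta>0$ there are $N_0$, $\varepsilon_0>0$ and $C$ with the following property. Consider an $\varepsilon_0$-system with $N\ge N_0$ and initial levels in $[x_-,x_+]$. For every $y>0$, with probability at least $1-2e^{-y}$,*

$$
x_-+(v-\eta)t-C-y\le\tau(t)\le x_++(v+\eta)t+C+2y
\qquad\text{for all }t\ge0.
$$

See Appendix A.5 for the proof. Prior draws have $x_+\approx\log N$, so beyond $N_0$ the number of live points enters the upper bound only through an additive logarithm.

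The threshold has an intuitive explanation. Follow the ancestry of a live point backward in time. At the nominal speed, the barrier recedes by one unit per unit time. The ancestral line receives one kernel application per unit time, which lowers it by $a$ on average when it is far from the barrier. If $a<1$, a typical point at level $t$ needs an initial ancestor near level $(1-a)t$. Such ancestors are exponentially rare.

### 3.2 Fluid Paths

The main difficulty is that the barrier is determined by the particles on which it acts. We use an inequality that holds for every position of the barrier.

**Lemma 4 (Exponential Profiles).** *For $\theta\ge1$ and $b\in[-\infty,\infty)$,*

$$
\gamma_\theta P_b\le\Lambda(\theta)^{1/m}\gamma_\theta .
$$

Indeed, by $f(-w)=e^wf(w)$, the density of the left side at $y\ge b$ is

$$
e^{-\theta y}\left[\int_{w\le y-b}e^{\theta w}f(w)\,dw+\int_{w>y-b}e^wf(w)\,dw\right].
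$$

In the second integral $w>0$, so $e^w\le e^{\theta w}$.

Lemma 4 concerns densities, so we apply it after letting $N\to\infty$ on a bounded time window. We work on the compact space $[-\infty,\infty]$, where $K_b$ leaves infinite levels fixed.

**Definition 5 (Fluid Path).** A fluid path on $[0,R]$ consists of a nondecreasing function $b_t\in[-\infty,\infty]$ and a weakly continuous family of probability measures $\mu_t$ on $[b_t,\infty]$, such that

$$
\nu_t:=\mu_0+\int_0^t\mu_uK_{b_u}\,du
$$

exceeds $\mu_t$ by a nonnegative measure supported on $[-\infty,b_t]$.

Here $\mu_t$ represents the live levels and $\nu_t$ all levels created so far.

**Proposition 6 (Compactness).** *Fix $R$. Consider $\varepsilon_j$-systems with deterministic initial levels, $N_j\to\infty$ and $\varepsilon_j\to0$. Let $E_j$ be events with $\liminf\mathbb P(E_j)>0$. Along a subsequence, there are outcomes in $E_j$ and a fluid path on $[0,R]$ such that the initial empirical measures converge weakly to $\mu_0$ and the barriers at these outcomes converge to $b_t$ for every $t$.*

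**Proposition 7 (Fluid Upper Bound).** *For every $\theta\ge1$ there is $C_\theta$ such that every fluid path with $\int e^{\theta x}\mu_0(dx)\le1$ satisfies $e^{\theta b_t}\le C_\theta e^{\Lambda(\theta)t}$.*

**Proposition 8 (Fluid Lower Bound).** *For every $w\in(0,v)$ there is an integer $R$ such that no fluid path satisfies $0\le b_t\le1+wt$ throughout $[0,R]$.*

These are proved in Appendices A.2–A.4. The two bounds hold for all fluid paths, so uniqueness of the limit is not needed.

### 3.3 Width of the Population

To use (3), we also need the live levels to stay near the barrier.

**Proposition 9 (Population Width).** *Start an $\varepsilon$-system from independent standard exponential levels. For $n\ge1$ and $y>0$, with probability at least $1-3e^{-y}$, the range of the live levels is at most $C(\log(Nn)+y)$ throughout the first $n$ iterations. The constant $C$ depends only on $m$ and $s$.*

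Appendix A.6 contains the proof.

## 4 Applications

We now return to the $d$-dimensional algorithm of Section 2.1.

### 4.1 Subexponentially Many Live Points

Define

$$
\Psi(w)=\sup_{t\ge0}\{\psi(wt)-t\},\qquad 0<w\le1.
$$

Laplace's principle gives $d^{-1}\log\|L\|_{L^w(\pi)}\to\Psi(w)$, where $\|L\|_{L^w(\pi)}=(\int L^w d\pi)^{1/w}$. In particular, $d^{-1}\log Z\to\Psi(1)$.

**Theorem 10 (High-Dimensional Limit).** *For every $\eta>0$ there are $N_0$ and $c>0$ such that, uniformly over $N_0\le N\le e^{cd}$, with probability tending to one as $d\to\infty$,*

$$
\sup_{t\le Hd}|\tau(t)-vt|\le\eta d
\qquad\text{and}\qquad
\Big|\frac1d\log\widehat Z-\Psi(v)\Big|\le\eta.
$$

*In particular, if $N\to\infty$ and $\log N=o(d)$, then*

$$
\log\widehat Z=\log\|L\|_{L^v(\pi)}+o_{\mathbb P}(d).
$$

The proof is in Appendix A.7. Call the likelihood *informative* if $\Psi(1)>\psi(0)$. The posterior then concentrates on a set of exponentially small prior mass.

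For an informative likelihood and $v<1$, we have $\Psi(v)<\Psi(1)$. To see this, take a maximizer $t$ in the definition of $\Psi(v)$. If $t=0$, then $\Psi(v)=\psi(0)<\Psi(1)$. If $t>0$, then $\psi(vt)<\psi(t)$.

#### 4.1.1 Example: Gaussian likelihood

Let $L(z)=\exp(-\tfrac12de^{2h}|z|^2)$ with $h>0$, so that $\psi(y)=-\tfrac12e^{2(h-y)}$. If $2h+\log v\ge0$, then

$$
\Psi(v)=-\frac{1+2h+\log v}{2v}.
$$

For $h=2$, $s=1$ and $m=1$, we obtain $v\approx0.935$ and $\Psi(v)-\Psi(1)\approx-0.139$. The log-evidence is too small by about $0.139$ per dimension, whether $N=d$ or $N=d^{100}$.

### 4.2 Polynomially Many Live Points

For $a>1$, Theorem 10 bounds the error in $\log\widehat Z$ only by $o(d)$. The exact reversibility of the finite-dimensional kernel gives much more.

**Theorem 11 (Polynomial Consistency).** *Let $a>1$. There are $A=A(a)$ and $C$ such that, for all large $d$ and all $d^A\le N\le e^d$,*

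$$
\mathbb P\big(|\widehat Z/Z-1|\le1/d\big)\ge1-C/d.
$$

**Corollary 12 (Sharp Threshold).** *Suppose that the likelihood is informative.*

1. *If $ms^2>2$, then $\widehat Z/Z\to1$ in probability with polynomially many live points and likelihood evaluations.*
2. *If $ms^2<2$, there is $c>0$ such that $\widehat Z/Z$ fails to converge to one in probability for every sequence $2\le N_d\le e^{cd}$.*

Appendices A.8 and A.9 contain the proofs.

#### 4.2.1 Example: tuning by acceptance rate

In equilibrium, the limiting acceptance rate is $\mathbb E\min(1,e^\xi)=2\Phi(-s/2)$, where $\Phi$ is the standard normal distribution function. An acceptance rate of $1/2$ corresponds to $2/s^2\approx1.10$. One Metropolis step then requires exponentially many live points, whereas two steps require only polynomially many. At acceptance rate $0.9$, the transition lies between 31 and 32 steps.

## 5 Conclusion

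Markov chain replacements can make nested sampling exponentially expensive even when the likelihood contours are perfect spheres. For random-walk Metropolis on these models, the transition occurs at $ms^2=2$. Below it, the prior volume shrinks more slowly than the beta law predicts, and the resulting error has an explicit leading term. Above it, a fixed number of steps and polynomially many live points suffice.

At the critical value we prove only that the error in $\log\widehat Z$ is $o(d)$. We have not optimized the exponent $A$. We also do not treat Gibbs moves or contours of changing shape, where coordinates other than the level may need to equilibrate.

## Appendix A. Proofs

Constants $C,c>0$ may change from line to line. They never depend on $N$, $d$ or the iteration number.

### A.1 A Drift Inequality

Consider one iteration of an $\varepsilon$-system, with barrier $b$, parent $x$ and output $Y$. Put $\Xi=\sum_{i=1}^m(1+2|\xi_i|)$, so that $\sum_i|\tilde\xi_i|\le\Xi$.

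If no proposal is rejected, then $Y\le x+\sum_i(\xi_i+\varepsilon(1+|\xi_i|))$. If one is rejected, then $x-b\le\Xi$, and hence $Y\le b+2\Xi$. For $\theta>0$ it follows that, conditionally on the past,

$$
\mathbb Ee^{\theta Y}\le\Lambda_\varepsilon(\theta)e^{\theta x}+Ce^{\theta b},
\qquad
\Lambda_\varepsilon(\theta)=\big(\mathbb Ee^{\theta(\xi+\varepsilon(1+|\xi|))}\big)^m.
\tag{4}
$$

Here $C=\mathbb Ee^{2\theta\Xi}$, and $\Lambda_\varepsilon\to\Lambda$ as $\varepsilon\to0$.

Let $W_k$ be the average of $e^{\theta x}$ over the live levels after iteration $k$. Averaging (4) over the survivors and using $e^{\theta\tau_k}\le W_{k-1}$ gives

$$
\mathbb E[W_k\mid\mathcal F_{k-1}]
\le\Big(1+\frac{\Lambda_\varepsilon(\theta)}{N-1}\Big)W_{k-1}+\frac{Ce^{\theta\tau_k}}N
\le\Big(1+\frac{C'}N\Big)W_{k-1}.
\tag{5}
$$

### A.2 Proof of Proposition 6

Let $\mu^j_t$ be the empirical measure of the live levels at time $t$. Let $\nu^j_t$ be $1/N_j$ times the counting measure of all levels created by then, including the initial ones. Fix a continuous function $\varphi$ on $[-\infty,\infty]$.

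Couple the $m$ proposals of an iteration with unperturbed proposals using the same $\xi_i$. The two runs make the same decisions and finish within $\varepsilon\Xi$ of each other, unless an unperturbed proposal lands within $\varepsilon\Xi$ of the barrier. This exception has probability at most

$$
\mathbb P(\Xi>\varepsilon^{-1/2})+2m\|f\|_\infty\sqrt\varepsilon .
$$

Since $\varphi$ is uniformly continuous on $\mathbb R$, the conditional mean of $\varphi(Y_k)$ given the past and the parent $x$ is $K_{\tau_k}\varphi(x)+o(1)$, uniformly.

The empirical measures of the survivors and of the live levels differ by $O(1/N_j)$ in total variation. Doob's inequality, applied to the centered sum of the $\varphi(Y_k)/N_j$, therefore gives

$$
\sup_{t\le R}\left|\nu^j_t\varphi-\mu^j_0\varphi-\int_0^t\mu^j_uK_{\tau^j(u)}\varphi\,du\right|\to0
\quad\text{in probability}.
\tag{6}
$$

Because $\liminf\mathbb P(E_j)>0$, we can choose outcomes in $E_j$ along which (6) tends to zero for every $\varphi$ in a countable dense set.

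Each iteration changes $\mu^j$ and $\nu^j$ by $O(1/N_j)$ in total variation. The Arzelà–Ascoli and Helly selection theorems give a subsequence on which $\mu^j_t\to\mu_t$, $\nu^j_t\to\nu_t$ and $\tau^j(t)\to b_t$ for every $t$, with $\mu_t$ weakly continuous. The support conditions pass to the limit by the portmanteau theorem.

Finally, $(b,x)\mapsto K_b\varphi(x)$ is continuous on the compact set $\{b\le x\}$. At finite $x$, this holds because proposals hit the barrier with probability zero. At infinite $x$, it holds because displacements are bounded by $\Xi$. Dominated convergence in (6) yields the equation in Definition 5. ∎

### A.3 Proof of Proposition 7

We have $\mu_0(\{\infty\})=0$ and $\nu_t(\{\infty\})\le\int_0^t\nu_u(\{\infty\})\,du$, so there is never mass at $\infty$. We may assume $b_t>-\infty$. Mass at $-\infty$ stays there, so we restrict all measures to $\mathbb R$.

Since $\mu_u\le\nu_u$, iterating the fluid equation gives

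$$
\nu_t\le\sum_{j\ge0}\int_{0<u_1<\dots<u_j<t}
\mu_0P_{b_{u_1}}^m\cdots P_{b_{u_j}}^m\,du.
\tag{7}
$$

The remainder after $j$ iterations has mass at most $(1+t)t^j/j!$ and so vanishes.

Consider one of these products started at $x$. Paths with no acceptance contribute at most $\delta_x$. The probability of $i-1$ initial rejections is at most $\mathbb P(\xi<0)^{i-1}$, which is summable in $i$. The first accepted move has density at most $f(y-x)\le Ce^{\theta x}e^{-\theta y}$. Applying Lemma 4 to every later step, and using $\Lambda(\theta)\ge1$, bounds the product by

$$
\delta_x+C\Lambda(\theta)^je^{\theta x}\gamma_\theta .
$$

Thus (7) gives $\nu_t\le e^t\mu_0+Ce^{\Lambda(\theta)t}\gamma_\theta$. Evaluating on $[b_t,\infty)$ and using Markov's inequality for $\mu_0$,

$$
1\le\big(e^t+Ce^{\Lambda(\theta)t}\big)e^{-\theta b_t}.
$$

This proves the claim. ∎

### A.4 Proof of Proposition 8

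Suppose that $0\le b_t\le1+wt$ on $[0,R]$, with $R>2$. Put $Q_u(x,\cdot)=\mathbf 1\{x>b_u\}K_{b_u}(x,\cdot)$. The measures $\mu_u$ and $\nu_u$ agree above $b_u$. Iterating the fluid equation from time 2 therefore gives

$$
1\ge\nu_R((b_R,\infty])\ge
\sum_{j\ge0}\int_{2<u_1<\dots<u_j<R}
\nu_2Q_{u_1}\cdots Q_{u_j}((b_R,\infty])\,du.
\tag{8}
$$

We bound the right side below by a quantity that is independent of the path and diverges with $R$.

**The case $a\le1$.** Here $\Lambda'(\theta_*)=\Lambda(\theta_*)/\theta_*=v$. Choose $\theta<\theta_*$ close enough to $\theta_*$ that

$$
w<\Lambda'(\theta)<\Lambda(\theta)/\theta .
$$

Let $X$ start at zero and, at rate one, make $m$ successive unconstrained steps distributed as $\xi$. Let $\mathcal A_t$ be the event that at every time $u\le t$ all its positions, including the intermediate ones, exceed $wu-D$.

Tilt the law of $X$ by $\exp\{\theta X_t-(\Lambda(\theta)-1)t\}$. Under the tilted law $\mathbb P^\theta$, it is again a compound Poisson process with Gaussian steps, now with mean velocity $\Lambda'(\theta)$. By the strong law, we can fix $D>0$ with $\mathbb P^\theta(\mathcal A_\infty)\ge1/2$. The strong law also gives

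$$
e^t\,\mathbb P(\mathcal A_t)
=\mathbb E^\theta\big[e^{\Lambda(\theta)t-\theta X_t};\mathcal A_t\big]\to\infty.
$$

A level above $D+3$ at time 2 that follows a path in $\mathcal A_{R-2}$ stays strictly above the barrier and has no rejections. Moreover, $\nu_2((D+3,\infty])\ge\mathbb P(\xi>D+3)^m$, because all parents are nonnegative and upward moves are accepted. The right side of (8) is thus at least

$$
\mathbb P(\xi>D+3)^m\,e^{R-2}\,\mathbb P(\mathcal A_{R-2})\to\infty.
$$

**The case $a>1$.** Since $\Lambda(0)=1$ and $\Lambda'(0)=-a$, there is $\kappa\in(0,1/2)$ with

$$
\Lambda(\kappa)<1-\kappa.
\tag{9}
$$

We first find mass near the barrier. The measure $\nu_2-\mu_2$ has mass 2 and is supported on $[0,3]$. Hence $\int_0^2\mu_uK_{b_u}([0,3])\,du\ge1$. Choose $B$ so that $K_b(x,[0,3])\le1/4$ whenever $x>B$. Then

$$
\int_0^2\mu_u([0,B])\,du\ge1/2.
$$

Fix any $D>3$. For $0\le b\le3$ and $b\le x\le B$, the continuous part of $K_b(x,\cdot)$ has density bounded below on $[b,D]$, as is seen by keeping the intermediate states in $[3,4]$. Consequently, $\nu_2\ge c_D\gamma_1$ on $(b_2,D]$, with $c_D>0$ independent of the path.

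Each $Q_u$ is self-adjoint in $L^2(\gamma_1)$, so we can reverse the products in (8). In reversed order the barriers decrease, and all the indicators equal one. We obtain

$$
1\ge c_D\,e^{R-2-b_R}\,\mathbb P(X_2\le D).
\tag{10}
$$

Here $X$ runs backward in time from $X_R\sim b_R+\operatorname{Exp}(1)$, jumping at rate one according to $K_{b_u}$.

Applying (4) with $\varepsilon=0$ to this process gives

$$
\mathbb Ee^{\kappa X_2}\le
e^{-(1-\Lambda(\kappa))(R-2)}\frac{e^{\kappa b_R}}{1-\kappa}
+C\int_2^Re^{-(1-\Lambda(\kappa))(u-2)}e^{\kappa b_u}\,du.
$$

By (9) and $b_u\le1+u$, this is bounded independently of $R$ and the path. We can therefore fix $D$ with $\mathbb P(X_2\le D)\ge1/2$. Then (10) gives $1\ge\frac12c_De^{(1-w)R-3}$, which fails for large $R$. ∎

### A.5 Proof of Theorem 3

We may assume $\eta<v$.

**Upper bound.** Let $\theta\ge1$ attain the minimum in (1), and write $\Lambda=\Lambda(\theta)=\theta v$. Fix an integer $R$, and first suppose $W_0=1$. The event

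$$
\mathcal G=\{e^{\theta\tau(j)}\le2C_\theta e^{\Lambda j}\text{ for }j=0,\dots,R\}
$$

has probability tending to one as $N\to\infty$ and $\varepsilon\to0$, uniformly over such systems. Otherwise Proposition 6 would produce a fluid path violating Proposition 7. The hypothesis of that proposition holds in the limit by lower semicontinuity.

Let $\mathcal G_k$ be the event that $e^{\theta\tau_i}\le2C_\theta e^{\Lambda(i/N+1)}$ for all $i\le k$. Then $\mathcal G_k\in\mathcal F_{k-1}$, and $\mathcal G\subset\mathcal G_{RN}$ because the barrier is nondecreasing. By (5), the numbers $w_k=\mathbb E[W_k;\mathcal G_k]$ satisfy

$$
w_k\le\Big(1+\frac{\Lambda_\varepsilon(\theta)}{N-1}\Big)w_{k-1}+\frac CNe^{\Lambda k/N}.
$$

Hence $w_{RN}\le(1+CR)e^{\Lambda R}+o(1)$, where $C$ does not depend on $R$. The second bound in (5) gives $\mathbb EW_{RN}\le e^{C'R}$. By Cauchy–Schwarz,

$$
\mathbb EW_{RN}^{1/2}\le w_{RN}^{1/2}+\big(\mathbb P(\mathcal G^c)e^{C'R}\big)^{1/2}.
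$$

Choose $R$ with $1+CR<e^{\eta R}$. Then choose $N_0$ and $\varepsilon_0$ so that the right side is at most $e^{(\Lambda+\eta)R/2}$.

By translation and restarting,

$$
W_{jRN}^{1/2}\,e^{-(\Lambda+\eta)jR/2},\qquad j\ge0,
$$

is a supermartingale for any initial configuration. The maximal inequality shows that, with probability at least $1-e^{-y}$,

$$
\theta\tau(jR)\le\log W_{jRN}\le\theta x_++(\Lambda+\eta)jR+2y
\qquad\text{for all }j.
$$

Taking $j=\lceil t/R\rceil$ proves the upper bound.

**Lower bound.** Let $w=v-\eta$, and now take $R$ from Proposition 8. Divide the run into consecutive trials. A trial begun at time $t$ succeeds at the first $u\in\{1/N,\dots,R\}$ for which $\tau(t+u)\ge\tau(t)+1+wu$. If there is no such $u$, it fails at time $t+R$.

By Propositions 6 and 8, the conditional probability of failure tends to zero uniformly as $N\to\infty$ and $\varepsilon\to0$. Enlarge $N_0$ and decrease $\varepsilon_0$ so that it is at most $(1-e^{-1})e^{-R}$.

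The quantity $\tau(t)-wt$ gains at least 1 in a successful trial and never loses more than $R$ during any trial. Thus $e^{-(\tau(t)-wt)}$, observed at the ends of trials, is a supermartingale. With probability at least $1-e^{-y}$, the maximal inequality gives $\tau(t)-wt\ge x_--y-R$ for all $t$. ∎

### A.6 Proof of Proposition 9

Let $x_k^+$ be the largest live level after iteration $k$. It is nondecreasing in $k$. Put

$$
\ell=\log(N(n+1))+y,\qquad p=\mathbb P(\xi\ge1)^m,\qquad J=\lceil2N\ell/p\rceil.
$$

Since $\xi\ge1$ implies $\tilde\xi\ge0$, a child is at least as high as its parent with conditional probability at least $p$.

Fix $k$, and let $c_j\ge1$ count the live levels in $[x_k^+,\infty)$ after iteration $k+j$. Once $c_j=N$, it stays there. Before then it cannot decrease, and it increases with probability at least $pc_j/N$. Therefore

$$
\mathbb E\Big[\frac{\mathbf 1\{c_{j+1}<N\}}{c_{j+1}}\,\Big|\,\mathcal F_{k+j}\Big]
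\le\Big(1-\frac p{2N}\Big)\frac{\mathbf 1\{c_j<N\}}{c_j}.
$$

It follows that $\mathbb P(c_J<N)\le Ne^{-\ell}$.

By (5) with $\theta=1$ and Markov's inequality, $x_{k+J}^+\le x_k^++C\ell$ except with probability $Ne^{-\ell}$. Also $\mathbb P(x_0^+>\ell)\le Ne^{-\ell}$. A union bound over $0\le k\le n$ leaves an exceptional probability of at most $3e^{-y}$.

Outside this event, the range after iteration $k\ge J$ is at most $x_k^+-x_{k-J}^+\le C\ell$. For $k<J$, it is at most $x_J^+\le(C+1)\ell$. ∎

### A.7 Proof of Theorem 10

Take $N_0$ and $\varepsilon_0$ from Theorem 3 with tolerance $\eta/(2H)$. In the notation of (3), call a proposal *regular* if

$$
x-b\le\delta d\qquad\text{and}\qquad\big||G|^2/d-1\big|\le\delta,
$$

where $\delta\in(0,1)$. A regular proposal has $|g|\le\sqrt{2d}$. Expanding the logarithm in (3) shows that its increment differs from $\xi=-sg-s^2/2$ by at most $C(\delta+d^{-1/2})(1+|g|)$. Fix $\delta$ so that this is at most $\varepsilon_0(1+|\xi|)$ for large $d$. The variable $g$ is standard normal and independent of the past.

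Define an $\varepsilon_0$-system that follows the levels of the algorithm until the first irregular proposal and uses $\tilde\xi=\xi$ from that proposal onward. We check that no irregular proposal is likely during the $n=HdN$ iterations when $N\le e^{cd}$ and $c$ is small.

The condition on $|G|$ fails for some proposal with probability at most $2mn\,e^{-\delta^2d/8}$, which tends to zero. Regular increments are $O(\sqrt d)$. So if the first irregular proposal violates $x-b\le\delta d$, the live levels at the start of that iteration have range at least $\delta d-O(\sqrt d)$. Proposition 9 with $y=\sqrt d$ excludes this with probability tending to one.

The initial levels lie in $[0,cd+\sqrt d]$ with probability tending to one. Theorem 3 with $y=\sqrt d$ now gives

$$
\sup_{t\le Hd}|\tau(t)-vt|\le\eta d/2+cd+O(\sqrt d).
$$

Taking $c<\eta/2$ proves the first assertion.

The function $\psi$ is uniformly continuous. By (2), the first assertion with a sufficiently small tolerance puts $d^{-1}\log\widehat Z$ within $\eta/2$ of

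$$
\frac1d\log\Big(d\int_0^He^{d(\psi(vu)-u)}\,du\Big).
$$

This converges to $\max_{u\le H}\{\psi(vu)-u\}$, which equals $\Psi(v)$ by the choice of $H$. ∎

### A.8 Proof of Theorem 11

Fix $\kappa\in(0,1/2)$ satisfying (9), and choose $\Lambda_1\in(\Lambda(\kappa),1-\kappa)$. Throughout, $d$ is large and $\gamma=\gamma_1$.

**Kernel estimates.** By rotational symmetry, the exact Metropolis step induces a kernel $\mathsf P_b$ on the levels $[b,\infty)$, where $b\ge0$. Let $\mathsf K_b=\mathsf P_b^m$, let $r_b(x)$ be the rejection probability, and put

$$
\varphi(x)=\min\{e^{(1-2/d)x},\,e^{(H+2)d}\}.
$$

We claim that

$$
\mathsf K_b(x,dy)=r_b(x)^m\delta_x(dy)+e^{x-y}q_b(x,y)\,dy,
\tag{11}
$$

where $r_b$ is $C$-Lipschitz, $0\le q_b\le Cd$, and $q_b$ is $Cd^2$-Lipschitz in $x\ge b$. We also claim that, uniformly in $x\ge b\ge0$,

$$
\mathsf K_b\varphi(x)\le\varphi(x)+Ce^b,
\qquad
\int e^{\kappa y}\,\mathsf K_b(x,dy)\le(\Lambda(\kappa)+o(1))e^{\kappa x}+Ce^{\kappa b}.
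\tag{12}
$$

To prove (11), let $p_b(y,x)$ be the density of the proposed level $x$ when the current level is $y$. The variable $Q=(d/s)^2e^{-2(x-b)/d}$ is a $\chi^2_5$ variable plus an independent variable. Its density and the derivative of that density are therefore bounded by an absolute constant. For $x\ge b$ we have $|Q'(x)|\le Cd$ and $|Q''(x)|\le C$. Hence $p_b(y,x)\le Cd$ and $|\partial_xp_b(y,x)|\le Cd^2$.

Gaussian proposals from two points on the same ray, with levels $x,x'\ge b$, differ by at most $|x-x'|/s$ in total variation. This gives the Lipschitz bound on $r_b$. Decomposing according to the last accepted move, the continuous part of $\mathsf K_b(y,\cdot)$ has density

$$
k_b(y,x)=\sum_{i=0}^{m-1}r_b(x)^{m-1-i}\int\mathsf P_b^i(y,dy')\,p_b(y',x).
$$

Symmetry of the Gaussian proposal gives $e^{-x}p_b(x,y)=e^{-y}p_b(y,x)$ pointwise. Reversing each pattern of acceptances and rejections gives the same identity for $k_b$. Thus (11) holds with $q_b(x,y)=k_b(y,x)$.

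To prove (12), first note that

$$
r_b(x)\le Ce^{-(x-b)}+e^{-cd^2}.
\tag{13}
$$

If $|z|$ is at least half the contour radius, then $\sigma\le2s$. Markov's inequality for $|z'|^d$ then bounds $r_b(x)$ by $e^{-(x-b)}\,\mathbb Ee^{\sigma g+\sigma^2|G|^2/(2d)}\le Ce^{-(x-b)}$. Otherwise rejection requires $|G|>d/(2s)$, which has probability at most $e^{-cd^2}$.

For a nonnegative function $\chi$, the value $\mathsf P_b\chi(x)$ is at most $r_b(x)\chi(x)$ plus the mean of $\chi$ at the unconstrained proposal. Recall that $|z|^{-p}$ is superharmonic for $0\le p\le d-2$. In particular, $\varphi\circ T$ is superharmonic, and (13) yields $\mathsf P_b\varphi\le\varphi+Ce^b$.

For $\chi(x)=e^{\kappa x}$, the unconstrained proposal multiplies $\chi$ on average by $\mathbb E|e_1+\sigma G/d|^{-\kappa d}$. By superharmonicity this is nonincreasing in $\sigma$, so it is at most its value at $\sigma=s$. That value converges to $\mathbb Ee^{\kappa\xi}$: the increment (3) converges in law to $\xi$, and its exponential moment of order $1-2/d$ is at most one, which gives uniform integrability. Using (13) again and iterating $m$ times proves (12).

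**A good event.** Put $t_k=k\log\frac N{N-1}$, so that $|t_k-k/N|\le Hd/N$ for $k\le n$. Define

$$
V_k=\frac1{Ne^{t_k}}\sum_{x\text{ live after }k}\varphi(x).
$$

We have $\mathbb EV_0\le d/2$, and (12) gives $\mathbb E[V_k\mid\mathcal F_{k-1}]\le V_{k-1}+Ce^{\tau_k-t_k}/N$. Stop just before the first iteration with $\tau_k>t_k+1$, which is predictable. By the maximal inequality, with probability at least $1-C/d$, we have $V_k\le d^2$ at every $k\le n$ up to this stopping time.

Since $N\le e^d$, the bound $V_k\le d^2$ implies that no live level reaches the cap in $\varphi$. All live levels are then at most $2(H+2)d$, and $e^x\le C\varphi(x)$ on that range. Consequently,

$$
\sum_{x\text{ live after }k}e^x\le Cd^2Ne^{t_k}
\qquad\text{whenever }\tau_j\le t_j+1\text{ for all }j\le k.
\tag{14}
$$

Partition $[0,\infty)$ into bins $I=[x_I,x_I+\Delta)$ with $\Delta=d^{-9}$. Let $n_k(I)$ count all points, live or removed, created in $I$ by the end of iteration $k$, including the initial points. Put

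$$
\rho_k(I)=\frac{n_k(I)}{Ne^{t_k}\gamma(I)}.
$$

If $S_k$ is the counting measure of the survivors in iteration $k$, then

$$
\rho_k(I)=\Big(1-\frac1N\Big)\rho_{k-1}(I)+\frac{B_k(I)}N+\zeta_k(I),
\qquad
B_k(I)=\frac{S_k\mathsf K_{\tau_k}(I)}{Ne^{t_{k-1}}\gamma(I)}.
\tag{15}
$$

Here $\zeta_k(I)$ is a martingale difference bounded by $1/(Ne^{t_k}\gamma(I))$.

Let $U=16\kappa^{-1}\log d$, and let $k_I$ be the first $k\ge0$ with $x_I\le t_k+U$. Define

$$
M_k(I)=\sum_{k_I<j\le k}\zeta_j(I).
$$

The summands are bounded by $2e^U/(N\Delta)=\operatorname{poly}(d)/N$, and only polynomially many bins have $k_I\le n$. For a sufficiently large $A=A(\kappa)$ and $N\ge d^A$, the maximal Azuma and Hoeffding inequalities give, with probability at least $1-1/d$,

$$
|M_k(I)|\le d^{-4}\quad\text{for all }I\text{ and }k\le n,
\qquad
|\rho_0(I)-1|\le d^{-4}\quad\text{if }k_I=0.
\tag{16}
$$

The rest of the proof is deterministic on the event where (14) and (16) hold.

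**The induction.** Set $\tau_0=0$ and

$$
E_k(x)=d^{-3}(1+k/N)+d^{-4}e^{\kappa(x-t_k)}.
$$

We show, for every $k\le n$, that

$$
\tau_k\le t_k+\tfrac12,
\qquad
|\rho_k(I)-M_k(I)-1|\le E_k(x_I)\quad\text{if }x_I>\tau_k.
\tag{17}
$$

Every point in a bin with $x_I>\tau_k$ is live. Whenever (14) applies, such a bin therefore satisfies

$$
\rho_k(I)\le Cd^2/\Delta=Cd^{11}.
\tag{18}
$$

At $k=0$, the second bound in (17) holds for every bin. It follows from (16) if $x_I\le U$, and otherwise from (18) and $E_0(x_I)\ge d^{12}$. Now assume (17) through iteration $k-1$.

*Step 1: the barrier moves little.* The first bin with $x_I>\tau_{k-1}$ has $\rho_{k-1}(I)\ge1/2$, so it contains a live point. Thus $\tau_k\le\tau_{k-1}+2\Delta\le t_k+1$. In particular, (14) applies through iteration $k$.

*Step 2: the bin containing the barrier.* Let $J$ contain $\tau_k$. Let $j$ be the last index at most $k-1$ with $x_J>\tau_j$, or $j=0$ if there is none. Then $x_J\le\tau_{j+1}\le t_{j+1}+1$, so $j\ge k_J$ and $\rho_j(J)\le2$.

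By (11) and (14), $B_i(J)\le\rho_{i-1}(J)+Cd^3$ for $i\le k$. Summing (15) from $j+1$ to $k-1$ and using (16) gives

$$
\rho_{k-1}(J)\le Cd^4.
\tag{19}
$$

*Step 3: the position of the barrier.* After iteration $k-1$, the $N$ live points lie in $J$ and the bins above it. Count them and divide by $Ne^{t_{k-1}-\tau_k}$. Equations (16), (17) and (19) give

$$
e^{\tau_k-t_{k-1}}
=O(d^4\Delta)+e^{\tau_k}\sum_{x_I>\tau_k}\gamma(I)\rho_{k-1}(I)
=1+O(d^{-2}).
\tag{20}
$$

The exponential part of $E_{k-1}$ contributes only $O(d^{-4})$ here, because $\kappa<1$ and $\tau_k\le t_k+1$. This proves the first bound in (17).

*Step 4: the higher bins.* Fix $I$ with $x_I>\tau_k$. If $k\le k_I$, then $M_k(I)=0$ and $E_k(x_I)\ge d^{12}/2$, so (18) suffices.

Suppose instead that $k>k_I$. Define $\bar\rho$ on $[\tau_k,\infty)$ to equal 1 on $J$ and $\rho_{k-1}(I')$ on every higher bin $I'$. The measures $S_k$ and $Ne^{t_{k-1}}\bar\rho\,\gamma$ give the same mass to each bin above $J$. Replacing the former by the latter in $B_k(I)$ produces three errors, by (11).

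- The atomic part changes by at most $C\Delta\rho_{k-1}(I)$.
- On each higher bin, $e^xq_{\tau_k}(x,y)$ oscillates by at most $Cd^2\Delta e^x$. By (14), these bins contribute at most $Cd^4\Delta$.
- By (19), the bin $J$ contributes at most $Cd^5\Delta$.

Reversibility therefore gives

$$
\left|B_k(I)-\frac1{\gamma(I)}\int_I\mathsf K_{\tau_k}\bar\rho\,d\gamma\right|
\le C\Delta\rho_{k-1}(I)+Cd^{-4}.
$$

The induction hypothesis and (16) give $|\bar\rho-1|\le E_{k-1}+d^{-4}$. Write $\beta=d^{-4}e^{\kappa(x_I-t_{k-1})}$, so that $\rho_{k-1}(I)\le2+\beta$. Applying (12), and using $\tau_k\le t_k+1$, we obtain

$$
|B_k(I)-M_{k-1}(I)-1|
\le d^{-3}\Big(1+\frac{k-1}N\Big)+\Lambda_1\beta+Cd^{-4}.
$$

By (15), suppressing the argument $I$,

$$
\rho_k-M_k-1
=\Big(1-\frac1N\Big)(\rho_{k-1}-M_{k-1}-1)+\frac1N(B_k-M_{k-1}-1).
$$

The absolute value of this expression is at most

$$
d^{-3}\Big(1+\frac{k-1}N\Big)+\frac{Cd^{-4}}N+\Big(1-\frac{1-\Lambda_1}N\Big)\beta.
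$$

For large $d$ we have $Cd^{-4}\le d^{-3}$. Since $1-\Lambda_1>\kappa$, we also have $1-(1-\Lambda_1)/N\le(1-1/N)^\kappa$. The last display is therefore at most $E_k(x_I)$, completing the induction.

**The evidence.** Equation (20) gives $|\tau(t)-t|\le\delta$ for all $t<Hd$, where $\delta=Cd^{-2}$. By (2), monotonicity of $\psi$ and the choice of $H$,

$$
(e^{-\delta}-e^{-d})Z\le\widehat Z\le e^\delta Z.
$$

For large $d$, this implies $|\widehat Z/Z-1|\le1/d$. ∎

### A.9 Proof of Corollary 12

The algorithm uses $O(mdN)$ likelihood evaluations, so the first statement follows from Theorem 11.

For the second, apply Theorem 10 with $\eta=(\Psi(1)-\Psi(v))/2>0$. It gives $N_0$ and $c$ such that $\widehat Z/Z\to0$ in probability along any subsequence with $N_0\le N_d\le e^{cd}$. It remains to exclude consistency along a subsequence on which $N$ is constant. We may use the untruncated estimator, which differs from $\widehat Z$ by at most $e^{-d}Z$.

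Let $\mathcal E$ be the event that all initial levels are at most 1 and that, in each of the first $N-1$ iterations, the parent is the highest initial point or a copy of it and every proposal is rejected. By (3), $\mathbb P(\mathcal E)$ is bounded away from zero as $d\to\infty$. After these iterations all live points coincide.

Let $\mathcal E'\subset\mathcal E$ additionally require every proposal in the next $N$ iterations to be rejected. Its conditional probability is at least $2^{-mN}$. By scale and rotation invariance, that probability does not depend on the common point. The configuration after $N-1$ iterations given $\mathcal E$ thus has the same law as the configuration after $2N-1$ iterations given $\mathcal E'$.

On either event, the prescribed iterations contribute at most $e^{d\psi(1/d)}$ to the estimate. This is $o(Z)$ because the likelihood is informative. The remaining contribution given $\mathcal E'$ has the law of $e^{-1}$ times the remaining contribution given $\mathcal E$. Hence $\widehat Z/Z$ cannot converge to one conditionally on both events. Both have probability bounded away from zero, so it cannot converge to one in probability. ∎
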